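# On the tolerance of parallel nonstationary multisplitting iteration methods to nonscalar weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonstationary multisplitting method is studied for a symmetric positive definite matrix $A$ with spectrum in $[\Lambda/\kappa,\Lambda]$. Each processor makes at most $J$ local iterations per step. The splittings $A=B-C$ may vary with the processor and the step, subject to $x^{T}(B+C)x\ge x^{T}x$ and $\|B+C\|_2\le\chi$, where $\chi>1$. We prove that the largest relative deviation of the weights from nonnegative scalar matrices that guarantees convergence has the exact order $\min\{J,\kappa\}^{-\gamma}$, with constants depending only on $\chi$ and $\Lambda$. Here $2\gamma=(\chi-1)/(\chi+1)$ for general splittings and $2\gamma=(\sqrt\chi-1)^2/(\sqrt\chi+1)^2$ for symmetric ones. The convergence theorem admits small negative weights and needs no descent condition. The matching divergent example has two processors, fixed weights and equal numbers of local iterations.

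*MSC:* 65F10; 65Y05

*Keywords:* System of linear equations; Matrix multisplitting; Nonstationary iteration; Weighting matrix; Divergence

## 1. Introduction

Consider the system of linear equations

$$Ax=b,\qquad A\in\mathbb R^{n\times n}\ \text{symmetric positive definite},\tag{1}$$

with solution $x^*$. In a multisplitting method, each of $K$ processors iterates with its own splitting $A=B_k-C_k$. The results are combined by diagonal weighting matrices $E_k$ whose sum is $I$.

O'Leary and White [8] proved convergence when every $B_k+C_k$ is positive definite and every $E_k$ is a nonnegative multiple of $I$. They also showed that other diagonal weights can cause divergence. In the nonstationary method of Bru et al. [3], the processors make varying numbers of local iterations. Castel et al. [4,5] analyzed this method and its two-stage variants for positive definite matrices. For general splittings, that theory requires scalar weights or sufficiently many local iterations.

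Bai [1, Theorem 3.1] allowed the splittings to vary and the weights to be nonscalar and negative. He assumed a bound $J$ on the numbers of local iterations, together with two conditions:

(a) the matrices $B+C$ are uniformly positive definite;

(b) the value of $f(x)=\frac12x^TAx-x^Tb$ at the combined iterate is at most its largest value at the local results.

Condition (b) is automatic for nonnegative scalar weights. Otherwise it is a hypothesis on the iterates themselves. Later methods compute the weights by optimization during the run; see, e.g., [12]. These results do not say how far from scalar the weights may be when they are prescribed in advance.

In this paper we determine that distance up to a constant factor, for uniformly bounded splittings that satisfy (a). Section 3 shows that (b) can be dropped when the relative deviation from scalar weights is at most a constant times $\min\{J,\kappa\}^{-\gamma}$. The constant does not depend on $n$ or $K$. The exponent $\gamma$ is explicit and smaller than $1/2$, whereas descent of $f$ already fails at deviations of order $\min\{J,\kappa\}^{-1/2}$. Section 4 constructs divergent iterations at a larger constant times $\min\{J,\kappa\}^{-\gamma}$. One example has two processors and varying splittings. The other has a fixed multisplitting in which processors may skip steps.

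The exponent comes from the Euclidean length of trajectories of local iterations. For gradient descent on quadratics, Gupta et al. [7] showed that this length has the worst-case order $\sqrt{\log\kappa}$. With varying splittings it grows like a power. Vernimmen and Glineur [11] study the related gradient method with relative errors, and bound its gradient norms in terms of the initial objective gap.

## 2. The parallel nonstationary multisplitting iteration method

For $p\ge0$ and $1\le k\le K$, let $A=B_{p,k}-C_{p,k}$ be a splitting and let $E_{p,k}$ be a real diagonal matrix, with $\sum_kE_{p,k}=I$.

**Method 2.1** (see [1]). Given $x^0$, do the following for $p=0,1,2,\dots$.

1. Processor $k$ applies the map $x\mapsto B_{p,k}^{-1}(C_{p,k}x+b)$ to $x^p$ exactly $\mu_{p,k}$ times and obtains $x^{p+1,k}$.
2. Set $x^{p+1}=\sum_kE_{p,k}x^{p+1,k}$.

We call the integers $\mu_{p,k}\ge0$ the *counts*. A zero count means that the processor skips the step, as in the remark after Theorem 2.1 of [1]. With $T_{p,k}=B_{p,k}^{-1}C_{p,k}$, the errors $e^p=x^p-x^*$ satisfy

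$$e^{p+1}=\sum_kE_{p,k}T_{p,k}^{\mu_{p,k}}e^p.$$

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_A^2=x^TAx$. Fix $\chi>1$ and $\Lambda>0$. Throughout, $\|A\|\le\Lambda$ and $\kappa=\Lambda/\lambda_{\min}(A)$. A splitting $A=B-C$ and its iteration matrix $T=B^{-1}C$ are called *admissible* if $Q=B+C$ satisfies

$$x^TQx\ge\|x\|^2\quad\text{for all }x,\qquad\|Q\|\le\chi.\tag{2}$$

The first inequality is condition (a), after scaling. Some upper bound on $Q$ is needed, also in [1, Theorem 3.1]. Indeed, for $n=K=1$, $A=1$, $B_p=2^{p+1}$ and unit counts, both (a) and (b) hold, but $\prod_p(1-2^{-p-1})>0$.

We treat two cases together. In the *general case* only (2) is required. In the *symmetric case* admissibility also requires $Q=Q^T$. In the respective cases, put

$$\theta=\frac1\chi\qquad\text{or}\qquad\theta=\frac{2\sqrt\chi}{1+\chi},$$

and define

$$s=\frac{1-\theta}{1+\theta}\in(0,1),\qquad\gamma=\frac s2.$$

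These are the exponents in the abstract. For $\chi=4$, for instance, $\gamma=3/10$ in the general case and $\gamma=1/18$ in the symmetric case. In both cases,

$$x^TQx\ge\theta\|Qx\|\,\|x\|.\tag{3}$$

In the symmetric case this is Kantorovich's inequality, which follows because $(Q-I)(\chi I-Q)$ is positive semidefinite.

A *constant* always means a positive number depending only on $\chi$, $\Lambda$ and the case. We write $X\lesssim Y$ if $X$ is at most a constant times $Y$, and $X\asymp Y$ if also $Y\lesssim X$.

Every $Q$ satisfying (2) determines a splitting, with $B=(Q+A)/2$ and $T=(Q+A)^{-1}(Q-A)$. We have $\|B^{-1}\|\le2$ and $\|B\|\le\beta:=(\chi+\Lambda)/2$. For $d=z-Tz$,

$$Az=Bd,\qquad A(z+Tz)=Qd,\qquad\|z\|_A^2-\|Tz\|_A^2=d^TQd\ge\|d\|^2.\tag{4}$$

**Definition 2.1.** The weights are *$\delta$-scalar* if, for every $p$, there are numbers $\alpha_{p,k}\ge0$ with $\sum_k\alpha_{p,k}=1$ and

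$$\sum_k\|E_{p,k}-\alpha_{p,k}I\|\min\{\mu_{p,k},t\}\le\delta\sum_k\alpha_{p,k}\min\{\mu_{p,k},t\},\qquad t=1,2,\dots.\tag{5}$$

Each of the following simpler conditions implies (5):

1. $(1-\delta)\alpha_{p,k}I\le E_{p,k}\le(1+\delta)\alpha_{p,k}I$ for all $k$, the counts being arbitrary.
2. The counts are positive and $\sum_k\|E_{p,k}-\alpha_{p,k}I\|\le\delta\,\min_k\mu_{p,k}/\max_k\mu_{p,k}$.

The second condition permits negative entries. For such entries the counts must be taken into account. To see this, take $n=1$, one splitting, weights $1+\eta$ and $-\eta$, and counts $1$ and $J$. If $\eta(J-1)>1$, the factor $(1+\eta)T-\eta T^J$ exceeds $1$ when $T$ is slightly below $1$.

## 3. Convergence theory for nearly scalar weights

**Theorem 3.1.** *There are constants $c_1$ and $c$ with the following property. Let all splittings in Method 2.1 be admissible, let all counts be at most $J$, where $1\le J\le\infty$, and put $N=\min\{J,\kappa\}$. If the weights are $\delta$-scalar with $\delta\le c_1N^{-\gamma}$, then*

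$$\|e^p\|_A^2\lesssim N\exp\Big(-\frac c\kappa\sum_{j<p}\sum_k\alpha_{j,k}\min\{\mu_{j,k},\kappa\}\Big)\|e^0\|_A^2.$$

*In particular, $x^p\to x^*$ for every $x^0$ if there are infinitely many steps in which all counts are positive.*

We need two lemmas. The first uses a discrete form of Richard's inner product inequality [9]. Its monotone product is of the kind used for greedy algorithms in [6].

**Lemma 3.1.** *Let $z_{m+1}=T_mz_m$, where every $T_m$ is admissible. Then*

$$\sum_{i<m}\|z_i-z_{i+1}\|\lesssim m^\gamma\|z_0\|.$$

*Consequently, a product of $m$ admissible iteration matrices has norm $\lesssim(1+m)^\gamma$.*

**Proof.** Consider one step $z'=Tz$ with $z\ne0$. Put

$$X=\|z\|^2,\qquad Y=\|z\|_A^2,\qquad d=z-z',\qquad\sigma=z+z',$$

and define $X',Y'$ in the same way from $z'$. Let

$$\Delta=Y-Y'=d^TQd,\qquad\rho=\frac{\|Qd\|}{\|d\|}\ge1,\qquad\nu=\frac{1-\theta}{2\theta}.$$

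By (3),

$$\|\rho^{-1}Qd-d\|^2=\frac2\rho\big(\|Qd\|\|d\|-\Delta\big)\le\frac{4\nu\Delta}\rho.$$

Moreover, $\|\sigma\|\le2\sqrt X+\sqrt\Delta$ and $\|\sigma\|_A^2=4Y-2\Delta-\|d\|_A^2\ge4Y-(2+\Lambda)\Delta$. Set $c_0=2\sqrt\nu+2+\Lambda$. Since $Qd=A\sigma$,

$$\begin{aligned}X'-X=-\sigma^Td&=\sigma^T(\rho^{-1}Qd-d)-\rho^{-1}\|\sigma\|_A^2\\&\le4\sqrt{\nu\Delta X/\rho}-4Y/\rho+c_0\Delta\\&\le\nu\Delta X/Y+c_0\Delta.\end{aligned}$$

Thus $X'+c_0Y'\le(X+c_0Y)\exp(\nu\Delta/Y)$, while $Y'\le Y\exp(-\Delta/Y)$. Hence $(X+c_0Y)Y^\nu$ does not increase.

Normalize $\|z_0\|=1$. Then $X_mY_m^\nu\lesssim1$ for all $m$. By (4), $Y^2\le X\|Az\|^2\le\beta^2X\Delta$, so $\Delta_m\gtrsim Y_m^{2+\nu}$. As long as $Y_{m+1}>0$, convexity gives

$$Y_{m+1}^{-1-\nu}-Y_m^{-1-\nu}\ge(1+\nu)Y_m^{-2-\nu}\Delta_m\gtrsim1.$$

Since $Y_0\le\Lambda$ and $1/(1+\nu)=1-s$, we obtain $Y_m\lesssim(1+m)^{s-1}$. By (4) and the Cauchy–Schwarz inequality,

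$$\sum_{2^j\le i+1<2^{j+1}}\|z_i-z_{i+1}\|\le(2^jY_{2^j-1})^{1/2}\lesssim2^{j\gamma}.$$

Summing over all $j$ with $2^j\le m$ completes the proof. □

The second lemma compares the displacements produced by different splittings.

**Lemma 3.2.** *Let $T$ be admissible. Then $\|T^m\|\lesssim1$ for all $m\ge0$. For $e\in\mathbb R^n$ and an integer $\mu\ge0$, put*

$$\omega(t)=\inf_y\big(\|e-y\|+t\|Ay\|\big),\qquad\ell=\sum_{i<\mu}\|T^ie-T^{i+1}e\|.$$

*Then $\|e-T^\mu e\|\lesssim\omega(\mu)\lesssim\ell$.*

**Proof.** For $|\zeta|>1$,

$$(\zeta I-T)^{-1}=\frac1{\zeta-1}\Big(Q+\frac{\zeta+1}{\zeta-1}A\Big)^{-1}(Q+A).$$

The number $(\zeta+1)/(\zeta-1)$ has positive real part, so (2) gives $\|(\zeta I-T)^{-1}\|\le2\beta/|\zeta-1|$. This is Ritt's condition, which is known to imply power boundedness; see [2]. Explicitly,

$$(m+1)T^m=\frac1{2\pi i}\oint_{|\zeta|=r}\zeta^{m+1}(\zeta I-T)^{-2}\,d\zeta,$$

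and the choice $r^2=1+1/(m+1)$ yields

$$\|T^m\|\le\frac{4\beta^2r^{m+2}}{(m+1)(r^2-1)}\le12\beta^2.$$

The identity

$$e-T^\mu e=(I-T^\mu)(e-y)+\sum_{i<\mu}T^iB^{-1}Ay$$

now shows that $\|e-T^\mu e\|\lesssim\omega(\mu)$.

Finally, $\omega(0)=0$. For $\mu\ge1$, take $y=T^ie$, where $i<\mu$ indexes the smallest term of $\ell$. Then $\|e-y\|\le\ell$, and $\mu\|Ay\|\le\beta\ell$ by (4). □

**Proof of Theorem 3.1.** We write the error as $u+z$. The perturbations caused by the weights are added to $z$, and $z$ is slowly transferred to $u$.

*Step 1. A convex function of $(u,z)$.* Let $\varepsilon=1/(2N)$. In the manner of Rota and Strang [10], define the norm

$$W(z)=\|z\|+2\sup\sum_{m\ge0}(1-\varepsilon)^m\|z_m-z_{m+1}\|,$$

where the supremum is over all sequences as in Lemma 3.1 with $z_0=z$. The sum equals

$$\sum_{m\ge1}\varepsilon(1-\varepsilon)^{m-1}\sum_{i<m}\|z_i-z_{i+1}\|.$$

The coefficients $\varepsilon(1-\varepsilon)^{m-1}$ form a probability distribution with mean $2N$. Lemma 3.1 and Jensen's inequality therefore give

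$$\|z\|\le W(z)\lesssim N^\gamma\|z\|.\tag{6}$$

Restrict the supremum to sequences that begin with a given admissible $T$, and use $\|Tz\|\le\|z\|+\|z-Tz\|$. This gives

$$(1-\varepsilon)W(Tz)+\|z-Tz\|\le W(z).\tag{7}$$

The function

$$V(u,z)=\|u\|_A^2+9\beta^2\varepsilon W(z)^2$$

is convex, and $\|u+z\|_A^2\lesssim NV(u,z)$.

*Step 2. The decrease of $V$ on one processor.* Let the processor have iteration matrix $T$ and count $\mu\le J$, and let $e=u_0+z_0$. Define

$$\hat u_i=u_i+2\varepsilon z_i,\qquad u_{i+1}=T\hat u_i,\qquad z_{i+1}=(1-2\varepsilon)Tz_i,$$

so that $u_i+z_i=T^ie$. Put

$$a_i=\|\hat u_i-T\hat u_i\|,\quad a_i'=(1-2\varepsilon)\|z_i-Tz_i\|,\quad w_i=W(z_i),\quad V_i=V(u_i,z_i).$$

By (7), $(1-\varepsilon)w_{i+1}+a_i'\le(1-2\varepsilon)w_i\le(1-\varepsilon)^2w_i$. Hence

$$w_i-w_{i+1}\ge\varepsilon w_i+a_i',\qquad w_i^2-w_{i+1}^2\ge\varepsilon w_i^2.\tag{8}$$

By (4), $\|\hat u_i\|_A^2-\|u_i\|_A^2\le4\varepsilon z_i^TA\hat u_i\le4\varepsilon\beta a_iw_i$. Therefore

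$$\|u_{i+1}\|_A^2-\|u_i\|_A^2\le4\varepsilon\beta a_iw_i-a_i^2\le-\tfrac12a_i^2+8\beta^2\varepsilon^2w_i^2.$$

Together with (8), this yields

$$V_i-V_{i+1}\ge\tfrac12a_i^2+\beta^2\varepsilon(w_i^2-w_{i+1}^2)\ge\tfrac12a_i^2+\beta^2\varepsilon^2w_i^2.\tag{9}$$

We also have $\|u_i\|_A\le\beta\sqrt{\kappa/\Lambda}\,a_i+2\varepsilon\sqrt\Lambda\,w_i$ and $\varepsilon\le2\kappa\varepsilon^2$. Thus (9) implies

$$V_i\lesssim\kappa(V_i-V_{i+1}).\tag{10}$$

Iterating (10), we find that the total decrease $G=V_0-V_\mu$ satisfies

$$G\gtrsim\min\{\mu/\kappa,1\}\,V_0.\tag{11}$$

*Step 3. Absorbing a perturbation.* We claim that $\varepsilon(\sum_{i<\mu}a_i)^2\lesssim G$. If $N=J$, this follows from (9) and the Cauchy–Schwarz inequality. If $N=\kappa$, then (9) and (10) give $a_i\sqrt{V_i}\lesssim\sqrt\kappa\,(V_i-V_{i+1})$, and so

$$a_i\lesssim\sqrt\kappa\,\big(\sqrt{V_i}-\sqrt{V_{i+1}}\big).$$

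Summation gives $\sum_{i<\mu}a_i\lesssim\sqrt{\kappa G}$, which proves the claim.

Let $\ell$ be as in Lemma 3.2. By (8),

$$\ell\le\sum_{i<\mu}(a_i+a_i')\le\sum_{i<\mu}a_i+w_0-w_\mu.$$

By (9), $\varepsilon w_\mu\sum_{i<\mu}a_i\le\sum_{i<\mu}\varepsilon w_ia_i\lesssim G$ and $\varepsilon(w_0^2-w_\mu^2)\lesssim G$. With the claim, these estimates show that

$$\varepsilon(w_\mu\ell+\ell^2)\lesssim G.$$

If $W(\xi)\le\tau\ell$ with $\tau\le1$, it follows that

$$V(u_\mu,z_\mu+\xi)-V_\mu\le9\beta^2\varepsilon\tau(2w_\mu\ell+\ell^2)\lesssim\tau G.$$

By (6), there is therefore a constant $c'$ such that

$$\|\xi\|\le c'N^{-\gamma}\ell\quad\Longrightarrow\quad V(u_\mu,z_\mu+\xi)\le V_0-G/2.\tag{12}$$

*Step 4. The global step.* Suppose that $e^p=u^p+z^p$, and omit the index $p$ from the data of the step. Since $\sum_k(E_k-\alpha_kI)=0$,

$$e^{p+1}=\sum_k\alpha_kT_k^{\mu_k}e^p+\xi,\qquad\xi=\sum_k(E_k-\alpha_kI)(T_k^{\mu_k}e^p-e^p).$$

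Apply Lemma 3.2 with $e=e^p$, and let $\ell_k$ be the length belonging to processor $k$. The function $\omega$ is independent of $k$. It is concave and nondecreasing, and $\omega(0)=0$. On $\{0,1,\dots,\max_k\mu_k\}$ it is thus a nonnegative combination of the functions $\min\{\cdot,t\}$, $t=1,2,\dots$. Hence (5) gives

$$\|\xi\|\lesssim\sum_k\|E_k-\alpha_kI\|\,\omega(\mu_k)\le\delta\sum_k\alpha_k\omega(\mu_k)\lesssim\delta\sum_k\alpha_k\ell_k.$$

Put $\xi_k=\ell_k\xi/\sum_j\alpha_j\ell_j$, or $\xi_k=0$ if the denominator vanishes. Then $\xi=\sum_k\alpha_k\xi_k$. If $c_1$ is small enough, $\|\xi_k\|\le c'N^{-\gamma}\ell_k$ for every $k$.

Let $(u^{(k)},z^{(k)})$ be the final pair of Step 2 for processor $k$, started from $(u^p,z^p)$. Set

$$(u^{p+1},z^{p+1})=\sum_k\alpha_k\big(u^{(k)},z^{(k)}+\xi_k\big).$$

Then $e^{p+1}=u^{p+1}+z^{p+1}$. By convexity, (11) and (12), there is a constant $c$ such that

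$$V(u^{p+1},z^{p+1})\le\Big(1-\frac c\kappa\sum_k\alpha_k\min\{\mu_k,\kappa\}\Big)V(u^p,z^p).$$

The theorem follows on starting from $(u^0,z^0)=(e^0,0)$. □

The next example shows that Theorem 3.1 covers iterations that violate condition (b) by an arbitrarily large factor.

**Example 3.1.** The choices $Q=\chi I$ and $Q=I$ give the admissible iteration matrices

$$P_1=(\chi I+A)^{-1}(\chi I-A),\qquad P_2=(I+A)^{-1}(I-A).$$

Write $P_1^N-P_2^N=g_N(A)$. As $N\to\infty$,

$$g_N(t/N)\to\exp(-2t/\chi)-\exp(-2t)>0\tag{13}$$

uniformly on compact subsets of $(0,\infty)$.

Let $n=K=2$, and let $A$ have the eigenvalues $\Lambda/N$ and $\Lambda$, with eigenvectors $(1,1)^T$ and $(1,-1)^T$. Let the processors use $P_1$ and $P_2$ with counts $N$, and take $E_{1,2}=\frac12(I\pm\delta\,\mathrm{diag}(1,-1))$.

If $e^0=(1,1)^T$, then $e^1$ has the component $\frac\delta2g_N(\Lambda/N)(1,-1)^T$. For large $N$, therefore,

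$$\|e^1\|_A^2\gtrsim\delta^2N\|e^0\|_A^2.$$

So $f$ increases once $\delta$ exceeds a constant times $N^{-1/2}$. For $\delta=c_1N^{-\gamma}$, one step multiplies $f(x)-f(x^*)$ by a factor $\gtrsim N^{1-2\gamma}$, although both processors decrease it. The iteration nevertheless converges, by Theorem 3.1.

## 4. The divergence theory

The following theorems hold in the general and in the symmetric case, with a suitable constant $c_2$. In both, $N$ is a positive integer and $\delta$ satisfies

$$c_2N^{-\gamma}\le\delta\le1.\tag{14}$$

**Theorem 4.1.** *Assume (14). There is a symmetric matrix $A$ with spectrum in $[\Lambda/N,\Lambda]$, and an instance of Method 2.1 with the following properties.*

1. *$K=2$, and the weights are the fixed matrices $E_{1,2}=\frac12(I\pm\delta S)$, where $S=\mathrm{diag}(-1,1,\dots,1)$.*
2. *The splittings are admissible, and $\mu_{p,1}=\mu_{p,2}\in\{1,N\}$. Splittings and counts are periodic in $p$.*
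3. *The iterates are unbounded for some $x^0$.*

**Theorem 4.2.** *Assume (14). There is a symmetric matrix $A$ with spectrum in $[\Lambda/N,\Lambda]$, and a fixed multisplitting $(B_k,C_k,E_k)$, $1\le k\le K\lesssim N$, with the following properties.*

1. *The splittings are admissible, and $\|E_k-\alpha_kI\|\le\delta\alpha_k$ for some positive numbers $\alpha_k$ with sum $1$.*
2. *For some $x^0$ and some periodic counts in $\{0,1,N\}$, the iterates are unbounded. Every period contains a step in which all counts are positive.*

By enlarging $c_2$, we may assume that $N$ exceeds any given constant. Both proofs rest on an approximate trajectory that grows at the rate permitted by Lemma 3.1.

**Lemma 4.1.** *For all sufficiently large $N$, there are an integer $R\asymp N$, a symmetric matrix $A$ with spectrum in $[\Lambda/N,\Lambda]$, admissible iteration matrices $T_1,\dots,T_{R-1}$ and vectors $y_1,\dots,y_R$ such that*

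$$\|y_m\|\lesssim m^\gamma,\qquad\|y_R\|\gtrsim N^\gamma,\qquad\|Ay_R\|\lesssim N^{\gamma-1},\tag{15}$$

$$\|y_{m+1}-T_my_m\|+\|A(y_{m+1}-y_m)\|\lesssim m^{\gamma-2}\qquad(1\le m<R).\tag{16}$$

**Proof.** Put $q=\chi$ in the general case and $q=\sqrt\chi$ in the symmetric case.

*Step 1. Prescribing $Q$ on one vector.* Let $d,r$ be nonzero vectors of equal length in a real Hilbert space, and let their angle $\varphi$ satisfy $\cos\varphi\ge\theta$. We show that $Qd=qr$ for some operator $Q$ that satisfies (2) and is symmetric in the symmetric case.

If $d=r$, take $Q=qI$. Otherwise, choose orthonormal coordinates in their plane such that $d$ and $r$ point along $(1,0)$ and $(\cos\varphi,\sin\varphi)$. Let $Q=qI$ on the orthogonal complement. On the plane take, in the respective cases,

$$Q=q\begin{pmatrix}\cos\varphi&-\sin\varphi\\\sin\varphi&\cos\varphi\end{pmatrix}\qquad\text{or}\qquad Q=q\begin{pmatrix}\cos\varphi&\sin\varphi\\\sin\varphi&\dfrac2{\cos\varphi}-\cos\varphi\end{pmatrix}.$$

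The first satisfies (2) because $\chi\cos\varphi\ge1$. For the second, $Q/q$ has determinant $1$ and trace $2/\cos\varphi\le\chi^{1/2}+\chi^{-1/2}$. The eigenvalues of $Q$ therefore lie in $[1,\chi]$.

*Step 2. A growing curve.* Let

$$\eta=\frac{4\Lambda}{qN},\qquad R=\Big\lfloor\frac s{5\eta}\Big\rfloor.$$

Let $\psi$ be the measure on $[\eta,\infty)$ consisting of the density $(\lambda-\eta)^{s-1}/\Gamma(s)$ and an atom of mass $R^{-s}$ at $\eta$. Its Laplace transform is

$$F(t)=\exp(-\eta t)(t^{-s}+R^{-s}).$$

In the real space $L^2(\psi)$, consider the smooth curve

$$x(t)=\frac{\exp(-t\lambda/2)}{F(t)},\qquad1\le t\le R.$$

Since $\eta t\le1/5$, we have $\|x(t)\|^2=1/F(t)\asymp t^s$.

Put $h=1/(1+(t/R)^s)\ge1/2$. Under the probability measure $x(t)^2\,d\psi/\|x(t)\|^2$, the variable $t(\lambda-\eta)$ is a mixture: it is gamma distributed with shape $s$ with probability $h$, and is zero otherwise. Hence

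$$\|\lambda^jx(t)\|\lesssim t^{\gamma-j},\qquad j=0,1,2.\tag{17}$$

The mean and variance of $\lambda$ under this measure are

$$\bar\lambda=\eta+\frac{hs}t,\qquad v=\frac{hs(s+1)-h^2s^2}{t^2}\ge\frac{hs}{t^2}.$$

Now

$$\sqrt h-h=\frac{\sqrt h}{1+\sqrt h}(1-h)\ge\frac25\cdot\frac t{2R}\ge\frac{\eta t}s.$$

Thus $t\bar\lambda\le s\sqrt h$, and so $\bar\lambda^2\le sv$.

Since $\bar\lambda=-F'/F$, we have $-2\dot x=(\lambda-2\bar\lambda)x$. The vectors $-2\dot x$ and $\lambda x$ have the same squared length $(v+\bar\lambda^2)\|x\|^2$. The cosine of their angle is

$$\frac{v-\bar\lambda^2}{v+\bar\lambda^2}\ge\frac{1-s}{1+s}=\theta.$$

Let $\mathcal A$ denote multiplication by $q\lambda/4$. Step 1 provides operators $Q(t)$ with

$$Q(t)\dot x(t)+2\mathcal Ax(t)=0.$$

Furthermore, $\ddot x=[(\bar\lambda-\lambda/2)^2-v]x$, so (17) gives $\|\ddot x\|+\|\mathcal A\dot x\|\lesssim t^{\gamma-2}$. Write $x_m=x(m)$. In the identity

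$$\begin{aligned}&Q(m)(x_{m+1}-x_m)+\mathcal A(x_{m+1}+x_m)\\&\qquad=Q(m)\big(x_{m+1}-x_m-\dot x(m)\big)+\mathcal A(x_{m+1}-x_m),\end{aligned}\tag{18}$$

both terms on the right therefore have norm $\lesssim m^{\gamma-2}$.

*Step 3. Passage to matrices.* Let $y_m$ equal $x_m$ where $q\lambda/4\le\Lambda$, and zero elsewhere. By (17),

$$\|x_m-y_m\|+\|\mathcal A(x_m-y_m)\|\lesssim\|\lambda^2x_m\|\lesssim m^{\gamma-2}.\tag{19}$$

Let $A$ and $Q_m$ be the orthogonal compressions of $\mathcal A$ and $Q(m)$ to the span of $y_1,\dots,y_R$. Then $A$ is symmetric, and its Rayleigh quotients lie in $[\Lambda/N,\Lambda]$. Compression preserves (2) and symmetry, so $T_m=(Q_m+A)^{-1}(Q_m-A)$ is admissible.

The estimates (15) follow from $\|x_m\|\asymp m^\gamma$, (17) and (19). Finally,

$$y_{m+1}-T_my_m=(Q_m+A)^{-1}\big[Q_m(y_{m+1}-y_m)+A(y_{m+1}+y_m)\big],$$

and $\|(Q_m+A)^{-1}\|\le1$. Hence (16) follows from (18) and (19). □

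**Proof of Theorem 4.1.** Take the objects of Lemma 4.1. Let $D=P_1^N-P_2^N=g_N(A)$, as in Example 3.1, so that $\|D\|\le2$.

By (15), there is a constant $c_3>\Lambda$ such that the spectral component of $y_R$ belonging to $[\Lambda/N,c_3/N]$ has norm at least $\|y_R\|/2$. By (13), there is then a constant $c_4$ such that

$$\|Dy_R\|\ge c_4N^\gamma$$

for large $N$.

Put $\Pi=T_{R-1}\cdots T_{m_0}$. Telescoping, Lemma 3.1 and (16) give

$$\|y_R-\Pi y_{m_0}\|\lesssim N^\gamma\sum_{m\ge m_0}m^{\gamma-2}\lesssim N^\gamma m_0^{\gamma-1}.$$

Fix a constant integer $m_0$ for which the left side is at most $c_4N^\gamma/4$. We may assume $R>m_0$. The vector $y=y_{m_0}$ satisfies $\|y\|\lesssim1$ and $\|D\Pi y\|\ge c_4N^\gamma/2$. Hence

$$g:=\frac{\|D\Pi y\|}{\|y\|}\gtrsim N^\gamma.$$

There is a Householder reflection $S$ with $SD\Pi y=\pm gy$. Choose orthonormal coordinates in which $S=\mathrm{diag}(-1,1,\dots,1)$. This affects neither admissibility nor the spectrum of $A$. Set $E_{1,2}=\frac12(I\pm\delta S)$.

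A *cycle* consists of the following steps. For $m=m_0,\dots,R-1$, both processors make one local iteration with $T_m$. Then both make $N$ local iterations, one with $P_1$ and the other with $P_2$. According to which processor uses $P_1$, the cycle has one of the error matrices

$$H_\pm=\Big[\tfrac12(P_1^N+P_2^N)\pm\tfrac\delta2SD\Big]\Pi.$$

The matrix $Z=\frac12(H_+-H_-)=\frac\delta2SD\Pi$ has an eigenvalue of modulus $\delta g/2$. By (14), this exceeds $1$ if $c_2$ is large enough.

Suppose that every finite product of $H_+$ and $H_-$ had spectral radius at most $1$. Expanding $Z^j$ would give $|\operatorname{tr}Z^j|\le n$ for all $j$. The series $\sum_{j\ge0}\zeta^j\operatorname{tr}Z^j$ would then be analytic for $|\zeta|<1$. Near zero it equals $\sum_i(1-\zeta\lambda_i(Z))^{-1}$, which has a pole in that disc. This is a contradiction.

Some finite sequence of cycles therefore has spectral radius greater than $1$. Repeating it periodically proves the theorem. □

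**Proof of Theorem 4.2.** We use the same $A$, $T_m$ and $y_m$. For $1\le m<R$, give processor $m$ the iteration matrix $T_m$ and the weight $\alpha I$, where $\alpha=1/(2R-2)$. Add two processors, both with the iteration matrix $P_1$, and with weights $\frac14(I\pm\delta S)$. The reflection $S$ is chosen below.

Let processor $m$ make one local iteration while all others skip, and repeat this step $1/\alpha$ times. The resulting error matrix is

$$\tilde T_m=\big((1-\alpha)I+\alpha T_m\big)^{1/\alpha}=\mathbb E\,T_m^{L},$$

where $L$ is a binomial random variable with $\mathbb EL=1$ and $\mathbb E\binom L2\le\frac12$. It does not depend on $S$.

By Lemma 3.1 and Jensen's inequality, products of at most $R$ such matrices have norm $\lesssim N^\gamma$. Moreover,

$$T^L=I-L(I-T)+\sum_{0\le j<i<L}T^j(I-T)^2.$$

Take expectations, and use Lemma 3.2, (4) and (16). This gives

$$\|(\tilde T_m-T_m)y_m\|\lesssim\|(I-T_m)^2y_m\|\le2\|A(y_m-T_my_m)\|\lesssim m^{\gamma-2}.$$

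Thus (16) also holds with $\tilde T_m$ in place of $T_m$.

Now take $D=P_1-P_1^N$ and $\Pi=\tilde T_{R-1}\cdots\tilde T_{m_0}$. Again $\|D\|\le2$, and (13) holds for this $D$ with the positive limit $1-\exp(-2t/\chi)$. As in the preceding proof, we can choose $m_0$, $S$ and the coordinates so that $S$ is diagonal and $SD\Pi$ has an eigenvalue of modulus $\gtrsim N^\gamma$.

A cycle consists of the steps that form $\Pi$, followed by one more step. In that step the two added processors have counts $(1,N)$ or $(N,1)$, and all other counts are $1$. The two cycle matrices satisfy $\frac12(H_+-H_-)=\frac\delta4SD\Pi$. The same trace argument completes the proof. □

Theorems 3.1 and 4.1 together determine the order of the tolerance.

**Corollary 4.1.** *Let $1\le J,\kappa_0\le\infty$. Let $\delta^*(J,\kappa_0)$ be the supremum of those $\delta\in[0,1]$ for which Method 2.1 converges for all $n$, $K$ and $x^0$, all $A$ with $\|A\|\le\Lambda$ and $\kappa\le\kappa_0$, all admissible splittings, all counts between $1$ and $J$, and all $\delta$-scalar weights. If $\min\{J,\kappa_0\}$ is finite, then*

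$$\delta^*(J,\kappa_0)\asymp\min\{J,\kappa_0\}^{-\gamma}.$$

*Moreover, $\delta^*(\infty,\infty)=0$.*

**Proof.** The lower bound is Theorem 3.1. For the upper bound, let $N=\lfloor\min\{J,\kappa_0\}\rfloor$. If $c_2N^{-\gamma}\le1$, Theorem 4.1 gives $\delta^*\le c_2N^{-\gamma}$. Otherwise this inequality is trivial. The last assertion follows by letting $N\to\infty$. □

## 5. Conclusion and remarks

For splittings that satisfy (2), the descent condition of [1] can be replaced by a condition on the weights and counts alone. The permitted relative deviation from scalar weights has the exact order $\min\{J,\kappa\}^{-\gamma}$. A bound on the counts or a bound on the condition number gives a positive tolerance. Without either bound, no uniform positive tolerance exists, even for two equally loaded processors whose weights differ from scalar matrices in a single entry.

These are worst-case statements, and the constants have not been optimized. Theorem 3.1 does not cover weights that partition the unknowns among the processors, since such weights are far from scalar. The divergent examples use either varying splittings or skipped steps. We have not determined whether the same exponent is sharp for a fixed multisplitting in which every count is positive.
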